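# Optimal Rate of Convergence of Empirical Bayes Rules for Selecting the Best of Many Normal Means

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study empirical Bayes selection of the $r$ best of $k$ independent normal populations with unit variance, under a linear loss. Each population has $n$ past observations and its own unknown prior, on which nothing is assumed. Let $K=k/r\ge2$. We show that the minimax regret per selected population is, within absolute constant factors,

$$\Big(\frac Kn\Big)^{1/2}\Big\{\ln K\Big[\ln\ln 3n+\frac{\ln K}{\ln(en/K)}\Big]\Big\}^{1/4}$$

for all $n\ge K$, and $(\ln K)^{1/2}$ for $n<K$. In particular, it tends to zero if and only if $n$ is of larger order than $K\ln K/(\ln\ln 3K)^{1/2}$. The upper bound is attained by an index rule built from minimax tests between convex sets of priors. Its analysis rests on a harmonic measure estimate in a quadrant. A matching family of exponential sums gives the lower bound.

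*AMS subject classification:* Primary 62C12; secondary 62F07, 62C20.

*Keywords and phrases:* Empirical Bayes, ranking and selection, regret, optimal rate of convergence, minimax.

## 1. Introduction

Consider $k$ independent populations. The $i$th yields an observation $X_i\sim N(\theta_i,1)$, where $\theta_i$ is drawn from an unknown prior $G_i$ on the real line. A set $S$ of $r$ populations is to be selected, with loss $\max_{|S'|=r}\sum_{S'}\theta_i-\sum_S\theta_i$. By changing signs and taking complements we may assume $K=k/r\ge2$.

Write $m_i(x)=E[\theta_i\mid X_i=x]$. The Bayes rule $S^*$ selects the $r$ largest values of $m_i(X_i)$, with ties broken by label. It cannot be used when the priors are unknown. An empirical Bayes rule $\hat S$ uses, besides $X_1,\dots,X_k$, a sample of $n$ independent past observations from the marginal distribution of each $X_i$. Its regret is its excess Bayes risk, and the minimax regret is

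$$R(n,k,r)=\inf_{\hat S}\ \sup_{G_1,\dots,G_k}E\Big[\sum_{i\in S^*}m_i(X_i)-\sum_{i\in\hat S}m_i(X_i)\Big].\tag{1.1}$$

The supremum is over all priors.

The approach of Robbins (1956) was carried over to selection by Deely (1965), and developed by Van Ryzin and Susarla (1977), Gupta and Hsiao (1983), and Gupta, Liang and Rau (1994), among others. In that work $k$ is fixed.

The simplest case has $k=2$ and $G_2$ known to be degenerate at zero. It is the problem of testing $\theta\le0$ against $\theta>0$. Gupta and Li (2001) found its optimal rate, $(\ln n)^{3/2}/n$, over priors with a bounded first moment, a bounded critical point, and a slope at that point bounded away from zero. In selection the critical point of one population is set by its competitors, and it moves into the tail as $k$ grows. Conditions of this kind are then hard to justify.

Recent work on selection from many units mostly concerns a single sample with one observation per unit; see Gu and Koenker (2023), Coey and Hung (2022), and Chen, Lei, Sudijono, Sun and Xie (2025). Chen (2022) bounds selection regret by the square root of estimation regret. Sharp rates for estimation are now known under tail conditions (Polyanskiy and Wu (2021), Chen and Wu (2026), Liu (2026)). Over all priors, however, the minimax estimation regret does not tend to zero, so this route gives no rate for (1.1). For the related problem of learning an optimal auction from noiseless samples, Guo, Huang and Zhang (2019) found the sample complexity up to logarithmic factors.

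How much past experience is needed to select nearly as well as the Bayes rule? To our knowledge the dependence of (1.1) on $k$ has not been determined. We show that $R(n,k,r)$ has the exact order $r\psi(n,K)$, for all $n$, $k$ and $r\le k/2$, where

$$\psi(n,K)=\begin{cases}(\ln K)^{1/2},&n<K,\\[4pt] \Big(\dfrac Kn\Big)^{1/2}\Big\{\ln K\Big[\ln\ln3n+\dfrac{\ln K}{\ln(en/K)}\Big]\Big\}^{1/4},&n\ge K.\end{cases}\tag{1.2}$$

Section 2 contains preliminary results. In Section 3 we construct a selection rule and bound its regret (Theorem 3.1). In Section 4 we construct a hardest pair of priors (Lemma 4.2), and obtain the optimal rate (Theorem 4.1) and the required sample size (Corollary 4.1). The proofs are collected in Section 5.

## 2. Preliminary

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$. Except in Theorem 4.1 and its corollary, we assume $n\ge\max(K,n_0)$, where $n_0$ is a large absolute constant. Put

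$$D=(\ln K)^{1/2},\quad \Lambda=(\ln n)^{1/2},\quad L=\ln(en/K),\quad \beta=(\ln\ln3n+D^2/L)^{1/2},$$

$$\gamma=\psi(n,K)=(KD\beta/n)^{1/2},\qquad \rho=\gamma/K .$$

Since $\Lambda^2=D^2+L-1$ and $L\ge1$,

$$\Lambda L^{-1/2}\lesssim D,\ \beta\lesssim\Lambda,\qquad \Lambda L^{-1/2}e^{-L/2}\lesssim\gamma\lesssim\Lambda e^{-L/2}.\tag{2.1}$$

Also $n\rho=e^{L-1}\gamma$, so that

$$L^6e^{L/8}\Lambda/n\lesssim\rho .\tag{2.2}$$

Let $\varphi$ be the standard normal density. For a prior $G$, let $f(x)=f_G(x)=\int\varphi(x-\theta)\,dG(\theta)$ and let $m=m_G$ be the posterior mean. Put

$$g(x)=m(x)-x=f'(x)/f(x),\qquad v(x)=\{2\ln(1/f(x))\}^{1/2}.$$

Part (i) of the next lemma is known; see Jiang and Zhang (2009).

**Lemma 2.1.** *For every prior the following hold.*

(i) *$m'\ge0$, $g^2+m'\le v^2$ and $|v'|\le1$.*

(ii) *$f(x+z)\ge f(x)\exp\{g(x)z-z^2/2\}$.*

(iii) *$f(x)\lesssim (D/K)\big(1+K\int_x^\infty f\big)$.*

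(iv) *For $g_0,u>0$ and an interval $J$, the set $\{x\in J:|g(x)|\ge g_0,\ u\le f(x)\le15u\}$ has measure $\lesssim(1+|J|/g_0)/g_0$.*

An *index rule* computes a function $\hat m_i$ from the past observations of population $i$ alone, and selects the $r$ largest values of $\hat m_i(X_i)$. Let $\varepsilon_i=m_i(X_i)-\hat m_i(X_i)$, and let $T_i$ be the $r$th largest index among the populations other than $i$. An error in the $i$th index matters only near the level $T_i$.

**Lemma 2.2.** *For an index rule, the quantity in brackets in* (1.1) *is at most*

$$2r\gamma+2\sum_{i=1}^k|\varepsilon_i|\;I\big[\,|\varepsilon_i|>\gamma,\ |m_i(X_i)-T_i|\le3|\varepsilon_i|\,\big]\;I\big[\varepsilon_i<0\text{ or }i\in S^*\big].$$

Let $H^2(G_1,G_0)=1-\int(f_{G_1}f_{G_0})^{1/2}$. We use the following theorem of Le Cam and Birgé; see Birgé (1984) or Le Cam (1986, Section 16.4). Suppose $\mathcal P$ and $\mathcal N$ are convex sets of priors, and $n'H^2(G_1,G_0)\ge d$ for all $G_1\in\mathcal P$ and $G_0\in\mathcal N$. Then there is a test $\phi\in[0,1]$, based on $n'$ observations from $f_G$, with

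$$\sup_{G\in\mathcal P}E_G(1-\phi)\le e^{-d},\qquad \sup_{G\in\mathcal N}E_G\phi\le e^{-d}.\tag{2.3}$$

## 3. An empirical Bayes selection rule

We describe the index of one population and drop the subscript $i$. Put

$$u_*=D/K,\qquad s_*=\gamma(D+\beta)/D,\qquad \ell_*=1/(D+\beta).$$

Then $u_*s_*\ell_*=\rho$ and $nu_*s_*^2\ell_*^2=\beta$. With each $\alpha=(a,b,c)\in\mathbb Z^3$ associate a density level, a gap and a length,

$$u=2^au_*,\qquad s=2^bs_*,\qquad \ell=2^c\ell_* .$$

Let $|\alpha|=1+|a|+|b|+|c|$ and $\pi_\alpha=2^{1-|\alpha|}/27$, so that $\sum\pi_\alpha=1$. For a point $x$ and a level $t$ define

$$\mathcal P_\alpha^+=\{G:m_G(x-\ell)\ge t+s,\ f_G\ge u\text{ on }[x-\ell,x]\},\qquad \mathcal N^+=\{G:m_G(x)\le t\},$$

$$\mathcal P_\alpha^-=\{G:m_G(x+\ell)\le t-s,\ f_G\ge u\text{ on }[x,x+\ell]\},\qquad \mathcal N^-=\{G:m_G(x)\ge t\}.$$

Each condition is a linear inequality in $G$, so these sets are convex.

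Take two disjoint subsamples of size $n'=\lfloor n/2\rfloor$. Let $d_\alpha^\pm$ be the infimum of $n'H^2$ between $\mathcal P_\alpha^\pm$ and $\mathcal N^\pm$. Let $\phi_\alpha^\pm$ be the test (2.3), applied to the first subsample. If $\mathcal P_\alpha^\pm$ is empty, set $d_\alpha^\pm=\phi_\alpha^\pm=0$. The tests are chosen for $x=0$ and translated, which ensures measurability below.

Let $N(x)$ be the number of observations of the second subsample within distance $1/\Lambda$ of $x$. Define

$$Y^\pm=\sum_\alpha\pi_\alpha e^{d_\alpha^\pm}\phi_\alpha^\pm,\qquad \hat A=1+\frac{\Lambda N(x)}{nu_*},\qquad \delta(x,t)=I\big[Y^+>\hat A^2(1+Y^-)\big].$$

Thus $\delta(x,t)=1$ is a decision that $m(x)>t$. The index is $\hat m(x)=x$ if $N(x)\le1$, and otherwise

$$\hat m(x)=x+\frac1n\sum_{|j|\le3\Lambda n}\Big\{\delta\big(x,x+j/n\big)-\frac12\Big\}.\tag{3.1}$$

The first lemma bounds the errors of $\delta$ through $d_\alpha^\pm$. The second bounds $d_\alpha^\pm$ from below.

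**Lemma 3.1.** *Suppose $f_G(x)\ge n^{-3}$ and $u\le f_G(x)\le15u$. Put $q^\pm=\min(1,nu/\Lambda)^2\min(1,|\alpha|/d_\alpha^\pm)^4$. Then*

$$P\{N(x)\ge2,\ \delta(x,t)=0\}\lesssim q^+\quad\text{if }G\in\mathcal P_\alpha^+,$$

$$P\{N(x)\ge2,\ \delta(x,t)=1\}\lesssim q^-/(1+2^a)\quad\text{if }G\in\mathcal P_\alpha^- .$$

**Lemma 3.2.** *Let $u,s,\ell>0$. Suppose that $m_{G_1}\ge t+s$, $m_{G_0}\le t$ and $f_{G_1}\ge u$ on an interval with length $\ell$ and midpoint $y$. Write $H=H(G_1,G_0)$ and $\lambda=\beta+|y-t|$.*

(i) *Always $H^2\gtrsim u\ell\min(1,s^2\ell^2)$.*

(ii) *If $|y-t|\le4\Lambda$, $su\ge n^{-5}$ and $\gamma/(10^4\Lambda^2)\le\ell\le1/\lambda$, then*

$$H^2\gtrsim\min\Big\{\frac{us^2\ell}{\beta\lambda},\ \frac{us\ell}{e^{L/8}\Lambda}\Big\}.$$

*By reflection, the same bounds hold when $m_{G_1}\le t-s$ and $m_{G_0}\ge t$.*

**Theorem 3.1.** *Let $K\ge2$ and $n\ge\max(K,n_0)$. For all priors $G_1,\dots,G_k$, the index rule* (3.1) *has regret $\lesssim r\psi(n,K)$.*

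**Remark 3.1.** Summing indicators over a slowly growing range, as in (3.1), is the device of Gupta and Li (2001). Here it is applied to the level instead of the observation. Building an estimator from tests between convex sets is an idea of Donoho and Liu (1991). The statistics $Y^\pm$ are averages of e-values in the sense of Vovk and Wang (2021). The last step in the proof of Lemma 3.2 uses polynomial approximation, which Chen and Wu (2026) used to compare estimation regret with Hellinger distance.

**Remark 3.2.** The factor $\hat A$ makes the index cautious where $f$ is large. Many populations are observed in such regions, and any one of them could be selected through overestimation. The rule needs only $n$ and $K$. Since it relies on the existence theorem (2.3), we make no claim about its computation.

## 4. Optimal rate

For the lower bound we need a perturbation of a prior that changes the Bayes decision in the tail but is hard to detect. It comes from an exponential sum that has a narrow peak on the real axis although its coefficients stay summable. The sum is related to the fast decreasing polynomials of Ivanov and Totik (1990).

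**Lemma 4.1.** *Let $\kappa,\xi_0>0$, let $J\ge1$ be an integer, and put $\xi_1=2^{J-1}\xi_0$ and $\beta_0=(\kappa J)^{1/2}$. Suppose $(\xi_1/\xi_0)^2\le\kappa\xi_0^2$. Then there is an even finite sum $F_0(z)=\sum_j w_je^{\theta_jz}$, with real $w_j$ and $\theta_j$, such that $F_0(0)=1$ and*

(i) *$|\theta_j|\le126\kappa\xi_1$ and $\sum_j|w_j|e^{|\theta_j|/(8\beta_0)}\lesssim1$;*

(ii) *$|F_0(x)|\lesssim e^{-\beta_0|x|}$ for real $|x|\le\xi_0$;*

(iii) *$|F_0(x)|\lesssim\exp\{126\kappa|x|\min(|x|,\xi_1)\}$ for all real $x$.*

**Lemma 4.2.** *There are finitely supported priors $G_+$ and $G_-$, numbers $t$ and $x_0$, and an interval $I_0\subset(x_0,\infty)$ such that*

(i) *$nH^2(G_+,G_-)\lesssim1$;*

(ii) *$\pm(m_{G_\pm}-t)f_{G_\pm}\gtrsim\rho/|I_0|$ on $I_0$;*

(iii) *$m_{G_\pm}(x_0)\le t$ and $\int_{x_0}^\infty f_{G_\pm}\le1/(2K)$.*

By (iii), about $k$ copies of this two-point problem can be posed at once without competing for the $r$ places. Together with Theorem 3.1 this gives the main result.

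**Theorem 4.1.** *There are absolute constants $0<C_1<C_2<\infty$ such that, for all $n\ge1$ and $1\le r\le k/2$,*

$$C_1\,r\,\psi(n,k/r)\le R(n,k,r)\le C_2\,r\,\psi(n,k/r).$$

**Corollary 4.1.** *Along any sequence $(n,k,r)$ with $K=k/r\ge2$, $R(n,k,r)/r\to0$ if and only if*

$$\frac{n\,(\ln\ln3K)^{1/2}}{K\ln K}\to\infty .$$

**Remark 4.1.** For fixed $K$ the regret per selected population has order $n^{-1/2}(\ln\ln n)^{1/4}$. For $n=K^A$ with fixed $A>1$ and $K\to\infty$, it has order $(K/n)^{1/2}(\ln K\ln\ln K)^{1/4}$. When $n=O(K)$, no rule improves by more than a constant factor on the maximum regret of the natural rule, which selects the $r$ largest $X_i$ and ignores the past.

**Remark 4.2.** The lower bound is not caused by heavy tails. The priors constructed in Lemma 4.2 are supported in $[-3\Lambda,3\Lambda]$ and have mass at least $1-K^{-1/4}/2$ at $-3\Lambda$. If $n\le K^A$, they are therefore sub-Gaussian about their means, with a constant depending only on $A$.

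## 5. Proofs

### 5.1. Proof of Lemma 2.1

The derivative $m'$ is the posterior variance. By Jensen's inequality,

$$g^2+m'=E[(\theta-x)^2\mid x]\le2\ln E[e^{(\theta-x)^2/2}\mid x]=2\ln\{\varphi(0)/f(x)\}\le v^2 .$$

Since $v'=-g/v$, (i) follows. Part (ii) holds because $\ln f(x)+x^2/2$ is convex.

By (i) and (ii), $\int_x^\infty f\gtrsim f(x)/v(x)$. If $f(x)\ge1/K$, then $v(x)\lesssim D$ and (iii) follows. Otherwise (iii) is immediate.

For (iv), cut $J$ into at most $1+2|J|/g_0$ pieces of length at most $g_0/2$. Let $x<x'$ be points of the set in one piece at which $g$ has the same sign. Since $g'\ge-1$, we have $|g|\ge g_0/2$ throughout $[x,x']$. Hence $g_0(x'-x)/2\le\ln15$. ∎

### 5.2. Proof of Lemma 2.2

We omit the arguments $X_i$. Match $S^*\setminus\hat S$ with $\hat S\setminus S^*$ in any way. For a pair $(i,j)$ we have $m_i\ge m_j$ and $\hat m_i\le\hat m_j$, and both $T_i$ and $T_j$ lie in $[\hat m_i,\hat m_j]$. With $\varepsilon=\max(\varepsilon_i,-\varepsilon_j)$,

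$$(m_i-m_j)+(\hat m_j-\hat m_i)=\varepsilon_i-\varepsilon_j\le2\varepsilon .$$

So the pair contributes at most $2\varepsilon$, and the member attaining the maximum has $|m-T|\le3\varepsilon$. The pairs with $\varepsilon\le\gamma$ contribute at most $2r\gamma$ in total. ∎

### 5.3. Proof of Lemma 3.1

By (2.3), $EY^\pm\le1$ on $\mathcal N^\pm$, and $P(\phi_\alpha^\pm<1/2)\le2e^{-d_\alpha^\pm}$ on $\mathcal P_\alpha^\pm$. Note that $\mathcal P_\alpha^\pm\subset\mathcal N^\mp$. Given the second subsample, Markov's inequality yields

$$P(\delta=0)\le6\hat A^2e^{-d_\alpha^+}/\pi_\alpha\quad\text{on }\mathcal P_\alpha^+,$$

$$P(\delta=1)\le\min\{\hat A^{-2},\,4e^{-d_\alpha^-}/\pi_\alpha\}\le\hat A^{-1}\min\{1,\,4e^{-d_\alpha^-}/\pi_\alpha\}^{1/2}\quad\text{on }\mathcal P_\alpha^- .$$

By Lemma 2.1(i), $|g|\le3\Lambda$ on $[x-1,x+1]$. So $N=N(x)$ is binomial with mean $\mu\asymp nu/\Lambda$. Moreover $nu_*/\Lambda\gtrsim1$ by (2.1). From $EN(N-1)\le\mu^2$ and $E(N+1)^{-1}\le1/\mu$ we get

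$$E[\hat A^p;N\ge2]\lesssim\min(1,\mu)^2(1+2^a)^p,\qquad p=-1,0,2 .$$

Finally, $(1+2^a)^2/\pi_\alpha\le e^{C|\alpha|}$ and $\min(1,e^{C|\alpha|-d})^{1/2}\lesssim\min(1,|\alpha|/d)^4$. ∎

### 5.4. Proof of Lemma 3.2

On the interval, $\ln(f_{G_1}/f_{G_0})$ has slope at least $s$. Its absolute value is therefore at least $s\ell/4$ on a subset of measure $\ell/2$. This gives (i). We prove (ii) in four steps.

**Step 1: Reduction to entire functions.** Take $t=0$ and write $u_0=f_{G_1}(y)\ge u$. Let $\xi=L/(400\Lambda)$ and $\varrho=c_0/\beta$. By (2.1) the absolute constant $c_0\le1$ can be chosen so that $4\varrho\le\xi$. Shrinking the interval about $y$ by a constant factor, we may assume $\ell\le\varrho/2$. Then $M=1/(\lambda\ell)$ satisfies $1\le M\lesssim Le^{L/2}$.

For $i=0,1$ define

$$A_i(z)=\int e^{\theta z}\varphi(y-\theta)\,dG_i(\theta)=f_{G_i}(y+z)e^{yz+z^2/2},$$

and let $F=A_1-A_0$ and $P=A_1+A_0$. Then

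$$\int_{\mathbb R}\frac{F(z)^2}{P(z)}e^{-yz-z^2/2}dz\le4H^2 .\tag{5.1}$$

On $[-\ell/2,\ell/2]$ we have $A_1'\ge sA_1$ and $A_0'\le0$. Hence $F'\ge|P'|$ there, and $F'\ge su_0$ on $[0,\ell/2]$. If $A_0(0)>3u_0$, then $F^2/P\ge A_0(0)/3$ on $[-\ell/2,0]$. Thus in every case

$$P(0)\lesssim u_0+H^2/\ell .\tag{5.2}$$

**Step 2: Bounds on vertical lines and on the real axis.** Fix a smooth even probability density that is positive exactly on $(-1,1)$, and rescale it to $(-\ell/4,\ell/4)$. Let $\bar F$ and $\bar P$ be the convolutions of $F$ and $P$ with it. Put

$$B=\max_{-\ell/4\le z\le\ell/4}\bar F'(z)\ \ge\ \bar F'(\ell/4)\ \ge\ su_0 .$$

Adding the values of $\bar F'$ at $0$ and $\pm\ell/4$ shows that $\int_{-\ell/4}^{\ell/4}F'\lesssim\ell B$. Since $|P'|\le F'$, differentiating the kernel gives $\bar P''(0)\lesssim B/\ell$.

For real $|z|\le2\Lambda$, the values $|\theta|>20\Lambda$ contribute $O(n^{-80})$ to $P''(z)$. This is negligible, because $B/\ell\ge n^{-5}$. Therefore

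$$|\bar F''(z)|\le\bar P''(\operatorname{Re}z)\lesssim(B/\ell)\,e^{20\Lambda|\operatorname{Re}z|},\qquad|\operatorname{Re}z|\le\Lambda .\tag{5.3}$$

By convexity, $P''\le\bar P''$ on the real axis. Splitting the integral for $P$ at $|\theta|=1/\xi$ gives $P\le e^2P(0)+\xi^2P''$ on $[-2\xi,2\xi]$. By (5.2) and (5.3), on this interval

$$P\lesssim Q:=u_0+H^2/\ell+\xi^2e^{L/10}B/\ell .$$

Let $\zeta=H(\beta Q)^{1/2}$, $U(z)=\bar F(z)e^{-yz/2}$ and $W(z)=\bar F''(z)e^{-yz/2}$. Note that $|y|\ell\le1$, and that $e^{-z^2}\lesssim e^{-z'^2/2}$ when $|z-z'|\le1$. So (5.1) and the Cauchy–Schwarz inequality give

$$\int_{-\xi}^{\xi}(U^2+\ell^4W^2)e^{-z^2}dz\lesssim\zeta^2/\beta .\tag{5.4}$$

**Step 3: A bound on a disc.** Put $V=B/\ell+\zeta/\ell^2$. We claim that

$$|W(z)|\lesssim V\qquad\text{for complex }|z|\le\varrho .\tag{5.5}$$

Consider the quarter disc $\{|z|<\xi,\ 0<\arg z<\pi/2\}$. By (5.3), $|W|\lesssim V$ on its vertical side and $|W|\lesssim Ve^L$ on its arc. Let $\omega$ be its harmonic measure at a point $z_0$ with $|z_0|\le2\varrho$.

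The map $z\mapsto z^2$ shows that $\omega(\text{arc})\lesssim\varrho^2/\xi^2$. On the horizontal side, the density of $\omega$ is bounded by the Poisson kernels of the half-plane and of the quadrant. It is thus at most $1/(\pi\operatorname{Im}z_0)$, and it is $\lesssim\varrho^2/x^3$ for $x\ge4\varrho$.

Since $\ln|W|$ is subharmonic,

$$\ln\frac{|W(z_0)|}{V}\le C+L\,\omega(\text{arc})+\frac12\int_0^\xi x^2d\omega+\frac12\int_0^\xi\ln\Big(1+\frac{W^2e^{-x^2}}{V^2}\Big)d\omega .$$

The two terms in the definition of $\beta^2$ control the two middle terms:

$$L\,\omega(\text{arc})\lesssim\frac{\Lambda^2}{L\beta^2}\lesssim1,\qquad\int_0^\xi x^2d\omega\lesssim\varrho^2\ln\frac\xi\varrho\lesssim\frac{\ln\ln n}{\beta^2}\lesssim1 .$$

Apply Jensen's inequality and (5.4) to the last term. The result is

$$|W(z_0)|\lesssim V\{1+(\beta|\operatorname{Im}z_0|)^{-1/2}\}.$$

The same holds in the other three quadrants. The mean value property over discs of radius $\varrho$ gives (5.5).

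We now pass from $W$ to $U$. Suppose $y\ge0$; for $y<0$ expand at $\varrho$ instead of $-\varrho$. By Taylor's formula there is an affine function $p$ with

$$U(z)=p(z)e^{-yz/2}+\int_{-\varrho}^z(z-z')e^{-y(z-z')/2}W(z')\,dz' .$$

If $z\in[-\varrho,0]$ or $|z|\le\varrho/2$, then $\operatorname{Re}(z-z')\ge|z-z'|/2$ along the segment of integration. The integral is then $\lesssim V\min(\varrho^2,y^{-2})\lesssim V/\lambda^2$ in modulus.

Since $\zeta\le V/\lambda^2$, (5.4) shows that the root mean square of $p$ over $[-\varrho,-3\varrho/4]$ is $\lesssim e^{-3y\varrho/8}V/\lambda^2$. As $p$ is affine, $|p|$ obeys the same bound on $|z|\le\varrho$. Hence

$$|U(z)|\lesssim V/\lambda^2\qquad\text{for complex }|z|\le\varrho/2 .\tag{5.6}$$

**Step 4: Conclusion.** Let $p_j$ be the Taylor polynomial of $U$ at zero, of degree $j\ge1$. By (5.6),

$$|U-p_j|+\varrho|U'-p_j'|\lesssim2^{-j}V/\lambda^2\quad\text{on }[-\varrho/8,\varrho/8].$$

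On this interval the inequalities of Markov and Nikolskii (DeVore and Lorentz (1993, Chapter 4)) give

$$\|p_j\|_\infty+\varrho\|p_j'\|_\infty\lesssim j^3\varrho^{-1/2}\|p_j\|_2 .$$

Since $\bar F'=e^{yz/2}(U'+yU/2)$, it follows from (5.4) that

$$B\lesssim j^3\lambda(\zeta+2^{-j}V/\lambda^2)=j^3\lambda\zeta+j^32^{-j}(MB+M^2\lambda\zeta).$$

Take $j=\lceil C\ln(eM)\rceil$ with $C$ large. Then $B\lesssim j^3\lambda\zeta$. Substituting the definition of $\zeta$ and solving for $B$, we find

$$B\ell\lesssim j^3\lambda\ell H(\beta u_0)^{1/2}+\{j^3\lambda(\beta\ell)^{1/2}+j^6\lambda^2\xi^2e^{L/10}\beta\}H^2 .$$

Here $j^3\lesssim M^{1/2}$, $j\lesssim L$, $\lambda\xi\lesssim L$ and $\lambda(\beta\ell)^{1/2}\lesssim\Lambda$. Therefore

$$su_0\ell\le B\ell\lesssim H(\beta\lambda\ell u_0)^{1/2}+e^{L/8}\Lambda H^2 ,$$

which implies (ii). ∎

### 5.5. Proof of Theorem 3.1

Fix a population $i$ and condition on all data of the others. This fixes $T=T_i$. It also fixes the set $J$ of values of $X_i$ for which $i\in S^*$. Since $m$ is nondecreasing, $J$ is an upper half-line, possibly empty or the whole line. Let $p=p_i=\int_Jf$ and $\varepsilon(x)=m(x)-\hat m(x)$. We shall prove

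$$\int E\Big\{|\varepsilon|\,I\big[|\varepsilon|>\gamma,\ |m-T|\le3|\varepsilon|\big]\,I[\varepsilon<0\text{ or }x\in J]\Big\}f(x)\,dx\lesssim(1+Kp)\rho .\tag{5.7}$$

Since $\sum_iEp_i=r$, Lemma 2.2 then bounds the regret by $2r\gamma+C(k+Kr)\rho\lesssim r\gamma$.

**Step 1: Points with $f(x)<n^{-3}$.** Here $v>\sqrt6\,\Lambda$. Since $|\hat m(x)-x|\le3\Lambda+1$, we have $|\varepsilon|\le3v$. On the event in (5.7), $|x-T|\le10v$, so $f(x)\le e^{-(x-T)^2/200}$. As $vf\lesssim f^{2/3}\le n^{-3/2}f^{1/6}$, these points contribute $\lesssim n^{-3/2}\lesssim\rho$.

From now on $f(x)\ge n^{-3}$, so that $|g(x)|\le\sqrt6\,\Lambda$.

**Step 2: The event $N(x)\le1$.** On this event $\varepsilon=g$, and the constraint in (5.7) gives $|x-T|\le4|g|$. The event has probability $\lesssim\exp\{-nf(x)/(C\Lambda)\}$. So the points with $|g|\le1$ contribute $\lesssim\Lambda/n$.

By Lemma 2.1(iv), the points with $g_0\le|g|<2g_0$ contribute

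$$\lesssim\sum_{u\text{ dyadic}}u\,e^{-nu/(C\Lambda)}\lesssim\Lambda/n .$$

By (2.1) there are $O(L)$ dyadic values of $g_0$ between $\gamma/2$ and $3\Lambda$. The total is $\lesssim L\Lambda/n\lesssim\rho$.

**Step 3: Reduction to a sum over $\alpha$.** Suppose $N(x)\ge2$. If all decisions in (3.1) were correct, then $|\varepsilon|\le1/(2n)$.

Let $s_0=\max(\gamma,|m(x)-T|/3)$, and note that $\gamma\ge6/n$. If $\varepsilon\ge s_0$, then at least $n\varepsilon/4$ grid levels $t\le m(x)-s_0/2$ have $\delta(x,t)=0$. The symmetric statement holds if $\varepsilon\le-s_0$.

Group the levels with $|t-m(x)|\ge s_0/2$ by the value $s\in2^{\mathbb Z}s_*$ for which $2s\le|t-m(x)|<4s$. A group has $\lesssim ns$ members, and

$$\gamma/8\le s\le3\Lambda,\qquad|m(x)-T|\le24s .\tag{5.8}$$

Given $x$ and $s$, let $u$ be the largest member of $2^{\mathbb Z}u_*$ not exceeding $e^{-2}f(x)$. Let $\ell$ be the largest member of $2^{\mathbb Z}\ell_*$ with

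$$\ell\le1/(1+|g(x)|),\qquad m(x+\ell)-m(x-\ell)\le s .$$

This defines $\alpha$. Since $m'\le9\Lambda^2$ on $[x-1,x+1]$, we have $\ell\ge\gamma/(288\Lambda^2)$. By Lemma 2.1(ii), $f\ge u$ on $[x-\ell,x+\ell]$. Hence $G\in\mathcal P_\alpha^+$ for the levels of the group below $m(x)$, and $G\in\mathcal P_\alpha^-$ for those above.

Let $B_\alpha$ be the set of points $x$ that satisfy (5.8) and give rise to $\alpha$. We claim that

$$|B_\alpha|\lesssim\ell(1+s\ell).\tag{5.9}$$

By the maximality of $\ell$, either $m(x+2\ell)-m(x-2\ell)>s$, or $1/(2\ell)<1+|g(x)|\le1/\ell$.

In the first case, truncate $m$ to $[T-25s,T+25s]$. The increment of the truncated function over $[x-2\ell,x+2\ell]$ is at least $s/2$, and its integral over $x$ is at most $200s\ell$. So these points have measure at most $400\ell$.

In the second case $|x-T|\le24s+1/\ell$. This gives (5.9) at once if $\ell>1/4$. If $\ell\le1/4$, apply Lemma 2.1(iv) with $g_0=1/(4\ell)$.

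For $x\in J$, Lemma 2.1(iii) gives $1+2^a\lesssim1+Kp$. By Lemma 3.1 and (5.9), the remaining part of (5.7) is therefore $\lesssim(1+Kp)\Sigma$, where

$$\Sigma=\sum_\alpha\frac{us\ell(1+s\ell)}{1+2^a}\,\min\Big(1,\frac{nu}\Lambda\Big)^2\min\Big(1,\frac{|\alpha|}{d_\alpha}\Big)^4 .$$

The sum runs over the $\alpha$ that occur, and $d_\alpha$ is the infimum of the corresponding $d_\alpha^\pm$ over the pairs $(x,t)$ giving rise to $\alpha$. By (5.8) and (2.1), $|b|\lesssim L$. It remains to show that $\Sigma\lesssim\rho$.

**Step 4: Terms with $s\ell\ge1$.** Put $\sigma=nu\ell$ and $w=\Lambda\ell\ge1/3$. Lemma 3.2(i) gives $d_\alpha\gtrsim\sigma$, and (2.1) gives $|\alpha|\lesssim L+|\ln\sigma|+|\ln w|$. The term is at most a constant times

$$\frac{s^2}{n\Lambda}\,\frac{\sigma^3}{w}\min(1,|\alpha|/\sigma)^4 .$$

Summing over the dyadic values of $\sigma$, $w$ and $s\le3\Lambda$ in turn gives $O(L^4\Lambda/n)$. This is $\lesssim\rho$ by (2.2).

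**Step 5: Terms with $s\ell<1$.** If $\ell>1/\beta$, then $c>0$, and Lemma 3.2(i) gives

$$d_\alpha\gtrsim d':=nus^2\ell^3=2^{a+2b+2c}\beta\ell .$$

If $\ell\le1/\beta$, apply Lemma 3.2(ii) to the subinterval of length $\ell/6$ adjacent to $x$. This is allowed because

$$\lambda\le\beta+1+|g(x)|+4s\le6/\ell .$$

We also have $\lambda\ell_*\lesssim|\alpha|$. Indeed $|g(x)|\lesssim D+|a|$ by Lemma 2.1(i). And if $s\ell_*>1$, then $2^b>D/\gamma$, so (2.1) gives $|\alpha|\gtrsim L$ and $s\ell_*\lesssim L^{1/2}$. Thus $d_\alpha\gtrsim\min(d',d'')$, where now

$$d':=2^{a+2b+c}\max(2^c,1/|\alpha|),\qquad d'':=\frac{nus\ell}{e^{L/8}\Lambda}.$$

We bound the sums with $d''$ and with $d'$ separately. The quantity $d''$ occurs only for $\ell\le1/\beta$. There $|b|+|c|\lesssim L$ and $|a|\lesssim L+|\ln d''|$. So by (2.2) its sum is at most a constant times

$$\frac{e^{L/8}\Lambda}{n}\sum_\alpha d''\min(1,|\alpha|/d'')^4\lesssim\frac{L^6e^{L/8}\Lambda}n\lesssim\rho .$$

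For $d'$, define

$$\chi(c)=\begin{cases}c,&c\le0,\\3c,&c>0,\ \beta\ge D,\\2c,&c>0,\ \beta<D,\end{cases}\qquad z=a+2b+\chi(c).$$

When $\beta\ge D$ we have $\beta\ell\asymp2^c$. It follows that $d'\gtrsim2^z/|\alpha|$ in every case. As $us\ell=2^{a+b+c}\rho$, the term is at most a constant times

$$\rho\,|\alpha|^2\,2^{-|a|/2}\,2^{-|z|/2}\,2^{c-\chi(c)/2}.$$

The triple $(a,z,c)$ determines $\alpha$, and $|\alpha|\lesssim1+|a|+|z|+|c|$.

If $c\le0$ or $\beta\ge D$, the last factor is $2^{-|c|/2}$ and the sum is $\lesssim\rho$. If $c>0$ and $\beta<D$, the last factor is $1$. But then $b\ge-4$ by (5.8), so $2c\le|a|+|z|+8$, and the sum is again $\lesssim\rho$. This proves (5.7). ∎

### 5.6. Proof of Lemma 4.1

Let $\Upsilon=\frac13\sum_{j\ge1}j^{-3/2}U_j$, with $U_j$ independent and uniform on $[-1,1]$. Then $\Upsilon$ is symmetric and $|\Upsilon|\le1$. The function $\Omega(w)=Ee^{i\Upsilon w}$ is a product of sinc functions. From $|\sin w/w|\le e^{|\operatorname{Im}w|}\min(1,1/|w|)$ we get

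$$|\Omega(w)|\lesssim\exp(|\operatorname{Im}w|-2|w|^{1/2}).\tag{5.10}$$

Let $\xi$ range over $\xi_0,2\xi_0,\dots,\xi_1$. Write $N_0=\kappa\xi_0^2$, so that $1\le J\le N_0$. Let $e_\xi$ be the Taylor polynomial of the exponential function of degree $\lceil30\kappa\xi^2\rceil$. Define

$$h_\xi(z)=\kappa\xi^2\sinh^2(z/\xi),\qquad h=\sum_\xi h_\xi,\qquad F_0(z)=E\prod_\xi e_\xi\big(i\Upsilon h_\xi(z)\big).$$

Then $F_0$ is even and $F_0(0)=1$. It is a real polynomial in $e^{\pm2z/\xi_1}$, and its exponents $\theta_j=2j/\xi_1$ satisfy $|\theta_j|\le124\kappa\xi_1$.

If $|\operatorname{Re}z|\le\xi$, then $w=i\Upsilon h_\xi(z)$ has $|w|\le2.4\kappa\xi^2$. Hence

$$|e^{-w}e_\xi(w)-1|\le e^{(1+e)|w|-30\kappa\xi^2}\le e^{-20\kappa\xi^2}.\tag{5.11}$$

Consequently

$$|F_0(z)-\Omega(h(z))|\lesssim e^{|\operatorname{Im}h(z)|-20N_0},\qquad|\operatorname{Re}z|\le\xi_0 .\tag{5.12}$$

For real $x$ we have $h(x)\ge\beta_0^2x^2$. Since $\beta_0\xi_0\le N_0$, (5.10) and (5.12) give (ii).

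For (iii), the factors with $\xi\ge|x|$ have a bounded product by (5.11). A factor with $\xi<|x|$ has modulus at most $e^{62\kappa\xi|x|+\kappa\xi^2}\le e^{63\kappa\xi|x|}$. Multiplying these bounds gives (iii).

For (i), let $z=\pm1/(4\beta_0)+i\tau$ and $q(\tau)=\kappa\sum_\xi\xi^2\sin^2(\tau/\xi)$. We use the identity

$$\sinh^2(x+iy)=\sinh^2x-\cosh2x\,\sin^2y+\tfrac i2\sinh2x\sin2y .$$

With the Cauchy–Schwarz inequality it gives $|h(z)|\ge q-1$ and $|\operatorname{Im}h(z)|\le q^{1/2}\le2N_0$. By (5.10) and (5.12), $|F_0(z)|\lesssim\exp(-q^{1/2})$.

Now $q\gtrsim\beta_0^2\tau^2$ for $|\tau|\le\xi_0$, and $q\gtrsim\kappa\tau^2$ for $|\tau|\le\pi\xi_1/2$. So the integral of $|F_0(z)|$ over the period $|\tau|\le\pi\xi_1/2$ is

$$\lesssim\beta_0^{-1}+\kappa^{-1/2}\exp(-N_0^{1/2}/C)\lesssim\beta_0^{-1}.$$

The formula for Fourier coefficients gives $|w_j|e^{|\theta_j|/(4\beta_0)}\lesssim1/(\beta_0\xi_1)$. Since $\sum_je^{-|\theta_j|/(8\beta_0)}\lesssim\beta_0\xi_1$, (i) follows. ∎

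### 5.7. Proof of Lemma 4.2

**Step 1: Construction.** We choose the parameters of Lemma 4.1 according to the larger term of $\beta^2$.

*Case A:* $D^2/L\ge\ln\ln3n$. Take $J=1$, $\kappa\xi_0=D/6000$ and $\kappa\xi_0^2=L$.

*Case B:* $D^2/L<\ln\ln3n$. Then $L\gtrsim\ln n/\ln\ln n$. Take $\kappa=1/1000$, $\xi_0=L^{1/5}$, and the largest $J$ with $\xi_1\le L^{1/3}$.

In both cases the hypothesis of Lemma 4.1 holds and $\beta_0\asymp\beta$. Put $\lambda=D+\beta_0$, and let $\nu$ be the signed measure with $\int e^{\theta z}d\nu=e^{\lambda z/2}F_0(z)$. Write $\Delta_\theta$ for the unit mass at $\theta$. Let

$$\nu_0=|\nu|+320\Delta_{\lambda/2},$$

with $\Delta_{D/5}+\Delta_{-D/5}$ added in Case A.

For small absolute constants $c_1$ and $c_2$, to be fixed in Steps 2 and 3, put

$$\omega=c_1D/K,\qquad\eta=c_1c_2\rho,\qquad\mu=\omega\Delta_0+\eta\nu_0,\qquad\mu_\pm=\mu\pm\eta\nu\ge0 .$$

By (2.1), $c_2e^{-L}\lesssim\eta/\omega\lesssim c_2e^{-L/3}$. Let $G_\pm$ consist of the measure $d\mu_\pm(\theta)/\varphi(D-\theta)$, together with an atom at $-3\Lambda$ carrying the remaining mass. The first part generates the density

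$$\bar f_\pm(D+z)=e^{-Dz-z^2/2}\int e^{\theta z}d\mu_\pm .\tag{5.13}$$

Set $z_0=1/(16\lambda)$ and $x_0=D-z_0$.

**Step 2: Total mass and tail.** In Case A all atoms of $\mu_\pm$ lie in $[-D/5,0.6D]$, and their total weight is $\lesssim\omega$. Hence

$$\int\bar f_\pm\lesssim\omega e^{0.72D^2},\qquad\int_{x_0}^\infty\bar f_\pm\lesssim\omega/D .$$

In Case B the term $\omega\Delta_0$ obeys the same two bounds. The other atoms lie within $L^{1/3}$ of $D/2$ and have total weight $\lesssim\eta$. They contribute $\lesssim\eta\exp(D^2/4+L^{2/3})$ to the mass and $\lesssim\eta\exp(L^{2/3})$ to the tail. Since $\eta\lesssim\omega e^{-L/3}$ and $D\lesssim L$, the two bounds hold again.

For small $c_1$, the mass is therefore at most $K^{-1/4}/2$ and the tail is at most $1/(4K)$. So $G_\pm$ are priors. The atom at $-3\Lambda$ adds $O(n^{-4})$ to the tail, which proves the second part of (iii).

**Step 3: The Bayes decisions.** Let $t=\int\theta\,d\mu/\int d\mu$. By Lemma 4.1(i), $|t|\lesssim\lambda\eta/\omega$, so $|t|\le\lambda/4$ for small $c_2$. Put

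$$W_\pm(z)=\int(\theta-t)e^{(\theta-t)z}d\mu_\pm .$$

Since $F_0(0)=1$ and $F_0'(0)=0$, we have $W_\pm(0)=\pm\eta(\lambda/2-t)$. For $|z|\le z_0$,

$$16\eta\lambda^2\le W_\pm'(z)\lesssim\omega t^2+\eta\lambda^2\lesssim\eta\lambda^2 .$$

The lower bound comes from the atom at $\lambda/2$, and the upper bound from Lemma 4.1(i). Hence $W_\pm(-z_0)<0$. Also $\pm W_\pm(z)\ge\eta\lambda/8$ for $|z|\le c_3/\lambda$, where $c_3<1/16$ is a positive absolute constant. Let $I_0=[D-c_3/\lambda,\,D+c_3/\lambda]$.

At $D+z$ with $|z|\le z_0$, the function $(m_{G_\pm}-t)f_{G_\pm}$ equals $W_\pm(z)e^{(t-D)z-z^2/2}$ plus a negative term of size $O(n^{-4})$ from the atom at $-3\Lambda$. Since $\eta\lambda\gtrsim1/n$, this proves (ii) and the first part of (iii).

**Step 4: The distance.** Let $P(z)=\int e^{\theta z}d\mu\ge\omega$. By (5.13),

$$\chi^2:=\int\frac{(\bar f_+-\bar f_-)^2}{\bar f_++\bar f_-}=2\eta^2\int\frac{F_0(z)^2e^{\beta_0z-z^2/2}}{P(z)}\,dz .$$

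By Lemma 4.1(ii), the range $|z|\le\xi_0$ contributes $\lesssim1/(\omega\beta_0)$ to the last integral. For $|z|>\xi_0$ we use Lemma 4.1(iii).

In Case A, the numerator is $\lesssim e^{0.06D|z|}$. Since $D\xi_0=6000L$,

$$P(z)\ge\eta e^{D|z|/5}\gtrsim\omega e^{D|z|/10}.$$

In Case B, $\beta_0\le\xi_0/10$, so the numerator is $\lesssim e^{-z^2/10}$.

In both cases this range also contributes $\lesssim1/(\omega\beta_0)$. Thus $\chi^2\lesssim\eta^2/(\omega\beta_0)\asymp1/n$.

The two masses at $-3\Lambda$ are at least $1/2$, and they differ by at most $\int|\bar f_+-\bar f_-|\le\chi$. By subadditivity of the squared Hellinger distance, $H^2(G_+,G_-)\lesssim\chi^2$. This proves (i). ∎

### 5.8. Proof of Theorem 4.1

First let $n\ge\max(K,n_0)$. The upper bound is Theorem 3.1. For the lower bound we use the method of Assouad (1983).

Give $r$ populations the prior $\Delta_t$. Give each of the other $k-r\ge k/2$ populations the prior $G_+$ or $G_-$, independently and with equal probabilities. Call one of the latter *high* if $X_i>x_0$. When at most $r$ are high, Lemma 4.2(iii) shows that the bracket in (1.1) equals

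$$\sum_i\big\{(m_i(X_i)-t)_+-(m_i(X_i)-t)I[i\in\hat S]\big\},$$

a sum of nonnegative terms. Otherwise the bracket is still nonnegative.

Fix one of the $k-r$ populations, say $i$. By Markov's inequality, with probability at least $1/2$ fewer than $r$ of the others are high. Condition on the priors and data of the others, on this event.

For each $x\in I_0$, the decision whether to select $i$ when $X_i=x$ is a test between $G_+$ and $G_-$ based on $n$ observations. By Lemma 4.2(i), its two error probabilities sum to at least $(1-H^2)^{2n}/2\gtrsim1$. By Lemma 4.2(ii), the $i$th term therefore has conditional expectation $\gtrsim\rho$. Summing over $i$,

$$R(n,k,r)\gtrsim k\rho=r\psi(n,K).$$

Now let $n<\max(K,n_0)$, and put $n_1=\max(\lceil K\rceil,n_0)$. Both $\psi(n,K)$ and $\psi(n_1,K)$ have order $(\ln K)^{1/2}$. The lower bound follows from $R(n,k,r)\ge R(n_1,k,r)$.

For the upper bound use the natural rule. With $Z_i=X_i-\theta_i$, its loss is at most $\max_S\sum_SZ_i-\min_S\sum_SZ_i$. Its regret is therefore at most

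$$2\Big\{2r\ln\binom kr\Big\}^{1/2}\le2r\{2\ln(eK)\}^{1/2}.\qquad∎$$

### 5.9. Proof of Corollary 4.1

Let $x=n/K$ and $x_K=\ln K/(\ln\ln3K)^{1/2}$. Then $x_K\gtrsim1$ and $\ln(e+x_K)\asymp\ln\ln3K$. If $x<1$, then $\psi\gtrsim1$ and $x/x_K\lesssim1$. If $x\ge1$, then

$$\psi^4=\frac{\ln K\,\ln\ln(3xK)}{x^2}+\frac{(\ln K)^2}{x^2\ln(ex)} .$$

The second term is bounded away from zero when $x/x_K$ is bounded. For $x\ge\max(1,x_K)$, both terms are $\lesssim(x_K/x)^{3/2}$. The claim now follows from Theorem 4.1. ∎

## References

[1] Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I* **296**, 1021–1024.

[2] Birgé, L. (1984). Sur un théorème de minimax et son application aux tests. *Probab. Math. Statist.* **3**, 259–282.

[3] Chen, J. (2022). Empirical Bayes when estimation precision predicts parameters. arXiv:2212.14444.

[4] Chen, J., Lei, L., Sudijono, T., Sun, L. and Xie, T. (2025). Compound selection decisions: an almost SURE approach. arXiv:2511.11862.

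[5] Chen, J. and Wu, Y. (2026). Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

[6] Coey, D. and Hung, K. (2022). Empirical Bayes selection for value maximization. arXiv:2210.03905.

[7] Deely, J. J. (1965). *Multiple Decision Procedures from an Empirical Bayes Approach.* Ph.D. thesis, Purdue University.

[8] DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation.* Springer, Berlin.

[9] Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19**, 633–667.

[10] Gu, J. and Koenker, R. (2023). Invidious comparisons: ranking and selection as compound decisions. *Econometrica* **91**, 1–41.

[11] Guo, C., Huang, Z. and Zhang, X. (2019). Settling the sample complexity of single-parameter revenue maximization. *Proc. 51st ACM Symp. Theory of Computing*, 662–673.

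[12] Gupta, S. S. and Hsiao, P. (1983). Empirical Bayes rules for selecting good populations. *J. Statist. Plann. Inference* **8**, 87–101.

[13] Gupta, S. S. and Li, J. (2001). Optimal rate of convergence of monotone empirical Bayes tests for a normal mean. Technical Report #01-04, Department of Statistics, Purdue University.

[14] Gupta, S. S., Liang, T. and Rau, R.-B. (1994). Empirical Bayes rules for selecting the best normal population compared with a control. *Statistics and Decisions* **12**, 125–147.

[15] Ivanov, K. G. and Totik, V. (1990). Fast decreasing polynomials. *Constr. Approx.* **6**, 1–20.

[16] Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37**, 1647–1684.

[17] Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* Springer, New York.

[18] Liu, J. (2026). Sharp minimax rates for estimating Gaussian mixture scores under tail constraints. arXiv:2612.20249.

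[19] Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

[20] Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1**, 157–163.

[21] Van Ryzin, J. and Susarla, V. (1977). On the empirical Bayes approach to multiple decision problems. *Ann. Statist.* **5**, 172–181.

[22] Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. *Ann. Statist.* **49**, 1736–1754.
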